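# EXACT WORST-CASE RATES FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF PAIRWISE AND THREE-WISE INDEPENDENT RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

For $N$ pairwise independent, not necessarily identically distributed random vectors of fixed dimension $k$, the largest possible mean Kolmogorov distance between the empirical and the averaged distribution function is shown to be asymptotic to $N^{-1/2}(\log N)^k/\{k!\,(2\pi)^k\}$. Three-wise independent uniform vectors attain this value asymptotically. All limit laws on this scale are determined, and a series test gives the best almost sure rate valid for every pairwise independent sequence.

*Key words and phrases.* Empirical distribution function, limited independence, Rademacher–Menshov inequality.

## 0. Introduction

The dimension $k\ge1$ is fixed throughout. Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^k$ with distribution functions (df's) $F_1,\dots,F_N$. Unless we speak of a sequence, the sample may change with $N$. It is *$r$-wise independent* if any $r$ of its elements are independent. We write $\mathbb F_N$ for the empirical df and $\bar F_N=N^{-1}\sum F_n$ for the averaged df, and use braces for the corresponding measures.

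An interval in $\mathbb R^k$ is a product of $k$ intervals of any kind. Let $\mathcal I_2$ be the class of all intervals, and $\mathcal I_1$ the class of those whose factors are empty or unbounded below. For $s=1,2$ and an interval $I$ with $m=N\bar F_N\{I\}>0$, put $\ell=\log(m+3)$ and

$$S_N^{(s)}(I)=N\sup_{R\in\mathcal I_s}\big|\mathbb F_N\{R\cap I\}-\bar F_N\{R\cap I\}\big|,\tag{0.1}$$

$$T_N=\frac{S_N^{(s)}(I)}{\kappa_s\,m^{1/2}\ell^{\,k}},\qquad \kappa_s=\frac{s^{k/2}}{k!\,(2\pi)^k}.\tag{0.2}$$

Thus $D_N=N^{-1}S_N^{(1)}(\mathbb R^k)$ is the Kolmogorov distance.

Van Zuijlen (1978) showed that the basic bounds for $\mathbb F_N$ do not require identical distributions. For independent vectors his Theorem 2.1 gives $S_N^{(2)}(I)=O_P(\{m\log(N+1)\}^{1/2})$, uniformly in $I$ and the df's. He proved the logarithm superfluous for $k=1$ and conjectured the same for all $k$. This now follows from Vapnik–Chervonenkis theory; see Alexander (1984).

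What remains to be improved is the hypothesis of independence. Van Zuijlen notes that two of his inequalities do not need it. Moreover, the proof of his univariate Theorem 1.2 with $\alpha=2$ uses only fourth moments of interval counts, and so applies to four-wise independent samples. For identically distributed vectors the fluctuation inequality of Bickel and Wichura (1971) likewise needs only fourth moments. Our purpose is to find exactly what happens below this order of independence. The results are as follows.

(a) For pairwise independent samples with arbitrary df's, $ET_N^2\le1+o(1)$ as $m\to\infty$. Conversely, every law on $[0,\infty)$ with second moment at most one is the limit law of $T_N$ for suitable three-wise independent uniform samples.

(b) For $k=1$ the same holds for van Zuijlen's weighted statistic, with an explicit normalizing constant.

(c) For positive nondecreasing $\varphi$, the estimate $D_N=O(N^{-1/2}(\log N)^{k+1}\varphi(N))$ holds almost surely for every pairwise independent sequence if and only if $\sum1/(N\varphi(N)^2)<\infty$. The test is the same for three-wise independent uniform sequences.

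Upper bounds of these orders, without the constants, are to be expected from the method of Rademacher (1922) and Menshov (1923). Its sharpness for general orthogonal systems is due to Menshov and to Tandori (1957). The closest lower bound is that of Narayanan (2022), who constructed pairwise and three-wise independent $\pm1$ walks with expected maximum of order $N^{1/2}\log N$. Matoušek, Nikolov and Talwar (2020) found the order $(\log N)^k$ for the factorization norm of the system of intervals. Suzuki (2026) studies the Kolmogorov distance of uniform points when the order of independence grows with $k$ and $N$.

For $k=1$, the critical exponent of the logarithm in (c) is $5/2$. Erdős and Koksma (1949) and Cassels (1950) obtained the exponent $5/2+\varepsilon$ for sequences $a_n\alpha\bmod1$ with distinct integers $a_n$, which become pairwise independent after a random shift. Baker (1981) lowered it to $3/2+\varepsilon$ for those sequences. By (c), pairwise independence alone permits no such improvement.

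Several of our tools are borrowed. Lemma 1.1 is the known square-root factorization of the triangular matrix; see Bennett (1977) and, for the constant $1/\pi$, Mathias (1993). It is applied on a range tree (Bentley (1980)). The examples use Menshov's kernel, and follow Narayanan's plan of offsetting a random bias by negative correlations. The main new steps are Lemma 1.2, which gives the factor $1/k!$ for every underlying distribution, and Lemma 2.1, which gives nearly maximal negative correlation on an arbitrary small set of frequencies, with exact three-dimensional marginals.

Section 1 contains the upper bound and Section 2 the examples. Section 3 treats (b) and (c). The df's are taken to be continuous until Section 4, where this assumption is removed.

## 1. An upper bound for pairwise independent samples with continuous df's

**THEOREM 1.1.** *There is a constant $C=C(k)$ such that for $s=1,2$, every pairwise independent sample with continuous df's and every interval $I$ with $m>0$,*

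$$(ET_N^2)^{1/2}\le1+C\ell^{-1/2}.\tag{1.1}$$

Two lemmas precede the proof. Let $b\ge2$ be an integer and put $\lambda=3+\pi^{-1}\log b$. A *run* is a nonempty set of consecutive elements of $\{1,\dots,b\}$. It is *outer* if it contains $1$ or $b$.

**LEMMA 1.1.** *There are vectors $e_1,\dots,e_b\in\mathbb R^{b+1}$, and a vector $y_E$ for each run $E$, such that $\langle y_E,e_a\rangle=1_E(a)$, $|e_a|^2\le\lambda$ and $|y_E|^2\le2\lambda$. If $E$ is outer, then $|y_E|^2\le\lambda$.*

PROOF. Let $c_l=\binom{2l}l4^{-l}$ for $l\ge0$ and $c_l=0$ for $l<0$. Put $p_a=(c_{l-a})_{l=1}^b$ and $r_a=(c_{a-l})_{l=1}^b$, so that $r_0=0$. Since $\sum c_lz^l=(1-z)^{-1/2}$, we have $\langle r_{a'},p_a\rangle=1\{a\le a'\}$. Since $c_l^2\le1/(\pi l)$ for $l\ge1$, these vectors have squared length at most $\lambda-1$.

Let $e_a=(p_a,1)$. For $E=\{a'+1,\dots,a''\}$, let $y_E=(r_{a''}-r_{a'},0)$ if $a''<b$, and $y_E=(-r_{a'},1)$ if $a''=b$. The bounds follow because $\langle r_{a'},r_{a''}\rangle\ge0$. □

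**LEMMA 1.2.** *Let $\mu$ be a measure on $\mathbb R^k$ with atomless marginals and total mass $|\mu|\in(0,\infty)$, and let $L\ge0$ be an integer. There are a measurable map $v$ from $\mathbb R^k$ into a Euclidean space, and vectors $z_R^\pm$ for $R\in\mathcal I_s$, such that for all $x$ and $R$,*

$$|v(x)|^2\le\lambda^k\binom{L+k}k,\qquad|z_R^\pm|^2\le(s\lambda)^k\binom{L+k}k,\tag{1.2}$$

$$\langle z_R^-,v(x)\rangle\le1_R(x)\le\langle z_R^+,v(x)\rangle,\tag{1.3}$$

$$\int|\langle z_R^\pm,v\rangle-1_R|\,d\mu\le(2L+4)^kb^{-L}|\mu|.\tag{1.4}$$

PROOF. We use induction on $k$. For $k=0$ the space is a point, and $v=1$, $z_R^\pm=1_R$ will do.

Let $k\ge1$. Using quantiles of the first marginal, form nested partitions of the line, of levels $j=0,\dots,L+1$, the $j$th consisting of $b^j$ intervals of mass $b^{-j}|\mu|$. Call these intervals nodes. A node $A$ of level $j\le L$ has $b$ children, numbered from left to right. Apply the induction hypothesis to the measure $\mu(A\times\cdot)$, with $L-j$ in place of $L$, to obtain $v_A$ and $z^\pm_{A,R'}$.

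For $x=(x_1,x')$, let $v(x)$ have one component for each node $A$ of level at most $L$. This component is $e_a\otimes v_A(x')$ if $x_1$ lies in the $a$th child of $A$, and zero if $x_1\notin A$. The first bound in (1.2) follows from

$$\sum_{j=0}^L\binom{L-j+k-1}{k-1}=\binom{L+k}k.\tag{1.5}$$

Now let $R=J\times R'$. Let $J^-$ be the union of the nodes of level $L+1$ contained in $J$, and $J^+$ the union of those meeting $J$. Each differs from $J$ by marginal mass at most $2b^{-L-1}|\mu|$.

Fix a sign. Partition $J^\pm$ into the maximal nodes of positive level that it contains. Those among them that are children of a given node $A$, if any, form a run $E_A$, and we then call $A$ active. An active node other than the root meets both $J^\pm$ and its complement. Hence, if $s=1$, each level has at most one active node, and its run is outer. If $s=2$, each level has at most two, and when there are two, both runs are outer. In every case

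$$\sum_{A\text{ active of level }j}|y_{E_A}|^2\le s\lambda.\tag{1.6}$$

Let $z_R^\pm$ have component $y_{E_A}\otimes z^\pm_{A,R'}$ at active nodes and zero elsewhere. The second bound in (1.2) follows from (1.5) and (1.6). Identifying $E_A$ with the union of the corresponding children, we have

$$\langle z_R^\pm,v(x)\rangle=\sum_{A\text{ active}}1_{E_A}(x_1)\,\langle z^\pm_{A,R'},v_A(x')\rangle.$$

The sets $E_A$ partition $J^\pm$, which gives (1.3).

An active node of level $j$ contributes at most $(2L+4)^{k-1}b^{-(L-j)}b^{-j}|\mu|$ to the $L^1(\mu)$ distance between this function and $1_{J^\pm\times R'}$. So the left side of (1.4) is at most $\{2+2(L+1)(2L+4)^{k-1}\}b^{-L}|\mu|$, which suffices. □

PROOF OF THEOREM 1.1. Apply Lemma 1.2 to the restriction $\mu$ of $N\bar F_N$ to $I$, and put

$$\Xi=\sum_{n=1}^N1_I(X_n)v(X_n)-\int v\,d\mu.$$

Pairwise independence gives $E|\Xi|^2\le\int|v|^2d\mu$. By (1.3) and (1.4),

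$$S_N^{(s)}(I)\le|\Xi|\sup_{R,\pm}|z_R^\pm|+(2L+4)^kb^{-L}m.$$

Hence, by (1.2),

$$\{ES_N^{(s)}(I)^2\}^{1/2}\le\frac{s^{k/2}\{\lambda(L+k)\}^k}{k!}\,m^{1/2}+(2L+4)^kb^{-L}m.\tag{1.7}$$

Take $L=\lceil\ell^{1/2}\rceil$ and $b=\lceil e^{\ell/(2L)}\rceil$. Then $b^{-L}m\le m^{1/2}$ and $\lambda(L+k)\le\ell/(2\pi)+O(\ell^{1/2})$. Also $(2L+4)^k=O(\ell^{k-1/2})$. Substitution in (1.7) gives (1.1). □

## 2. Three-wise independent samples that attain the bound

Let $Q=[0,1)^k$, and write $|R|$ for the volume of $R\cap Q$. Uniform vectors, densities and integrals refer to Lebesgue measure on $Q$.

**THEOREM 2.1.** *Let $s\in\{1,2\}$, let $I_N\subset Q$ be intervals with $N|I_N|\to\infty$, and let $V\ge0$ be a random variable with $EV^2\le1$. There are three-wise independent uniform samples of sizes $N=1,2,\dots$ for which $T_N$, formed with $I=I_N$, converges in distribution to $V$.*

The proof rests on three lemmas. A *Walsh function* on $Q$ is a finite product of functions $(-1)^\beta$, where $\beta$ is a binary digit of one of the coordinates. For a set $\Lambda$ of $d\ge1$ nonconstant Walsh functions, put

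$$K_\Lambda(x,y)=\sum_{w\in\Lambda}w(x)w(y),\qquad K_\Lambda^\sharp(x,y,z)=K_\Lambda(x,y)+K_\Lambda(x,z)+K_\Lambda(y,z).$$

**LEMMA 2.1.** *Let $h\ge16$ be a power of two and let $0\le\rho\le(h+5d^2)^{-1}$. There are $h$ random points in $Q$, any three of which have joint density $1-\rho K_\Lambda^\sharp$.*

PROOF. The members of $\Lambda$ depend on finitely many digits. Let $G$ be the vector space of these digits over $GF(2)$. It suffices to construct the points in $G$ and to fill in all other digits independently. By the *triple density* of a measure on $G^h$ we mean the common density, relative to the uniform law, of its three-point marginals.

Index the points by a $GF(2)$ vector space with $h$ elements. For a group $U$ of characters of $G$, let $U^\perp$ be the subspace on which they all equal one. Let $P_U$ be the law of $(Z+Mt)_t$, where $Z$ is uniform on $G$ and $M$ is an independent, uniformly chosen linear map into $U^\perp$. Write $P_1$ when $U$ is trivial.

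Any three distinct indices are affinely independent over $GF(2)$. So, under $P_U$, three points are distributed as independent uniform elements of one random coset of $U^\perp$. Put $U'=U\setminus\{1\}$. The triple density of $P_U$ is therefore

$$1,\qquad1+K_{U'}^\sharp,\qquad1+K_{U'}^\sharp+\Theta_U\tag{2.1}$$

when $U$ has one, two or four elements, respectively. Here $\Theta_U(x,y,z)=\sum w_1(x)w_2(y)w_3(z)$, summed over the six orderings of $U'$.

Moreover, $P_U$ is $P_1$ conditioned on the event that each $w\in U$ is constant on the $h$ points. This event has probability $h^{-1}$ if $U$ has two elements, and $h^{-2}$ if it has four. Let $\nu$ be the number of $w\in\Lambda$ that are constant on the points. The measure

$$P^*=P_1-h^{-1}\sum_{w\in\Lambda}P_{\langle w\rangle}+h^{-2}\sum_{\{w,w'\}\subset\Lambda}P_{\langle w,w'\rangle},\tag{2.2}$$

where the last sum is over two-element subsets, has density $1-\nu+\binom\nu2=\frac12(\nu-1)(\nu-2)$ relative to $P_1$. It is therefore nonnegative.

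We next cancel the effect of the last sum in (2.2). Let $U$ have four elements, and define two further laws. Under $P_U'$, one of the four cosets of $U^\perp$ is discarded at random, and the points are independent and uniform on the other three. Under $P_U''$, the indices are divided at random into four equal classes, one for each coset, and the points are independent and uniform on their cosets. The respective triple densities are

$$1+\frac{K_{U'}^\sharp}9-\frac{\Theta_U}{27},\qquad1-\frac{K_{U'}^\sharp}{h-1}+\frac{2\Theta_U}{(h-1)(h-2)}.\tag{2.3}$$

For the first formula, note that discarding the coset of $o$ gives each point the density $1-\frac13\sum_{w\in U'}w(o)w(x)$. For the second, translation invariance leaves only the terms displayed, and their coefficients follow because each $w\in U'$ sums to zero over the $h$ points.

Put

$$\alpha=\frac{27h}{h-8},\qquad\beta=\frac{4(h-1)(h-2)}{h-8}.$$

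By (2.1) and (2.3), the triple density of $P_U+\alpha P_U'+\beta P_U''$ is the constant $1+\alpha+\beta\le7h+48\le10h$. Consequently the nonnegative measure

$$P^{**}=P^*+h^{-2}\sum_{\{w,w'\}\subset\Lambda}\big(\alpha P'_{\langle w,w'\rangle}+\beta P''_{\langle w,w'\rangle}\big)$$

has triple density $c-h^{-1}K_\Lambda^\sharp$, where its total mass $c$ is at most $1+5d^2/h$. Since $\rho hc\le1$, the required law is $\rho hP^{**}+(1-\rho hc)P_1$. □

The next lemma uses these negative correlations to offset a random bias.

**LEMMA 2.2.** *Let $0<\eta<\frac14$ and let $n\ge12d^2/\eta^2$ be an integer. Let $f_0,\dots,f_{H-1}$ be random functions on $Q$, measurable in $x$ and a random element $\omega$. Suppose that all joint moments of orders one and three of the variables $f_\tau(x)$ vanish, and that*

$$\int f_\tau=0,\qquad|f_\tau|\le\eta n^{1/2},\qquad Ef_\tau(x)f_{\tau'}(y)=1\{\tau=\tau'\}K_\Lambda(x,y).\tag{2.4}$$

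*Then there is a three-wise independent uniform sample, made up of $H$ groups of $n$ points, with the following property. Given $\omega$, for any Borel set $R$ and any set $\mathcal T$ of groups, the number of points of these groups in $R$ has variance at most $nH$ and mean*

$$\sum_{\tau\in\mathcal T}\Big(n|R|+\{(1-3\eta)n\}^{1/2}\int_Rf_\tau\Big).\tag{2.5}$$

PROOF. Let $h$ be the power of two in $(\eta n/2,\eta n]$, so that $h>6d^2/\eta>24$. Let $n_1$ be the largest multiple of $h$ not exceeding $(1-\eta)n$, and let $n_0=n-n_1$. Then $n_1\ge(1-2\eta)n$ and $n_0\ge\eta n$. Define

$$a=\frac{\{(1-3\eta)n\}^{1/2}}{n_0},\qquad\rho=\frac{a^2n_0(n_0-1)}{n_1(h-1)}.\tag{2.6}$$

We have $a|f_\tau|\le1$. Also $\rho\le(h+5d^2)^{-1}$, because

$$n_1\frac{h-1}{h+5d^2}\ge(1-2\eta)(1-\eta)n\ge a^2n_0^2.$$

Group $\tau$ receives $n_0$ *biased* points with conditional density $1+af_\tau$. All biased points are independent given $\omega$. The group also receives $n_1/h$ blocks of $h$ points from Lemma 2.1. The blocks are independent of each other, of $\omega$ and of the biased points.

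Any three of the $nH$ points then have a joint density of the form

$$1+c_{12}K_\Lambda(x,y)+c_{13}K_\Lambda(x,z)+c_{23}K_\Lambda(y,z).$$

The coefficient of a pair is $a^2$ for two biased points of one group, $-\rho$ for two points of one block, and zero otherwise.

Now permute each group independently and uniformly at random. This replaces the coefficient of a pair within a group by

$$\frac{a^2n_0(n_0-1)-\rho n_1(h-1)}{n(n-1)}=0.$$

The sample is therefore three-wise independent and uniform.

The permutations do not affect the counts in question, and (2.5) follows from (2.6). Given $\omega$, the indicators of $R$ at two distinct unpermuted points are independent unless the points share a block. In that case their covariance is $-\rho\sum_{w\in\Lambda}(\int_Rw)^2\le0$. This gives the variance bound. □

It remains to choose the bias. Let $b$ be a power of two. For $x,y\in\{0,\dots,b-1\}$ define

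$$u(x,y)=\cot\frac{\pi(2y-2x-1)}{2b},\qquad g(y)=b^{-1}\sum_{x<y}u(x,y).$$

With $\zeta=\exp\{i\pi(2y-2x-1)/b\}$ we have $\zeta^b=-1$, and so $u=-i\sum_{l=1}^{b-1}\zeta^l$. Hence $|u|\le b-1$, the row and column sums of $u$ vanish, and

$$b^{-1}\sum_yu(x,y)u(x',y)=b\,1\{x=x'\}-1.\tag{2.7}$$

Further, $g(y)=g(b-y)$ for $y\ge1$. Since $\cot t-1/t$ is bounded on $(0,\pi/2]$, we have $g(y)=\pi^{-1}\log y+O(1)$ for $1\le y\le b/2$. Thus, for a uniformly distributed digit $y$,

$$g(y)/\log b\to1/\pi\quad\text{in probability as }b\to\infty.\tag{2.8}$$

**LEMMA 2.3.** *Fix $s$ and an integer $L\ge2k$, and let $b\to\infty$ through powers of two. There are a set $\Lambda$ of $d$ nonconstant Walsh functions, a random function $f$ and a random $R\in\mathcal I_s$ such that $\int f=0$, $Ef(x)f(y)=K_\Lambda(x,y)$, both $d$ and $\sup|f|$ are at most a constant times $b^L$, and*

$$(\log b)^{-k}\Big|\int_Rf\Big|\to\frac{s^{k/2}}{\pi^k}\binom{L-k}k\quad\text{in probability}.\tag{2.9}$$

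PROOF. Let $x^{(j)}$ be the $j$th digit of $x\in[0,1)$ in base $b$. Write $x\sim_jy$ if the first $j$ digits agree. For $j\ge2$ put

$$\phi_j(x,\theta)=b^{j-1}\,1\{x\sim_{j-1}\theta\}\,u(x^{(j)},\theta^{(j)}).$$

Then $|\phi_j|\le b^j$, and $\phi_j$ integrates to zero in either variable. Moreover,

$$\int_0^1\phi_j(x,\theta)\phi_{j'}(y,\theta)\,d\theta=1\{j=j'\}\big(b^j1\{x\sim_jy\}-b^{j-1}1\{x\sim_{j-1}y\}\big).\tag{2.10}$$

For $j=j'$ this follows from (2.7). For $j<j'$, sum first over $\theta^{(j')}$. The expression in parentheses is $K_{\Lambda_j}(x,y)$, where $\Lambda_j$ consists of the univariate Walsh functions determined by the first $j$ digits but not by the first $j-1$. Directly from the definition,

$$\Big|\int_0^\theta\phi_j(x,\theta)\,dx-g(\theta^{(j)})\Big|\le1,\qquad\int_0^{\theta'}\phi_j(x,\theta)\,dx=0\quad\text{if }\theta'\not\sim_1\theta.\tag{2.11}$$

Let $\theta_i,\theta_i'$, $1\le i\le k$, be independent and uniform on $[0,1)$. If $s=1$, put $\psi_{ij}=\phi_j(\cdot,\theta_i)$ and $R_i=(-\infty,\theta_i]$. If $s=2$, put $\psi_{ij}=2^{-1/2}\{\phi_j(\cdot,\theta_i)-\phi_j(\cdot,\theta_i')\}$ and let $R_i$ be the interval between $\theta_i'$ and $\theta_i$. By (2.8) and (2.11),

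$$\int_{R_i}\psi_{ij}=\pm\{s^{1/2}/\pi+o_P(1)\}\log b,\tag{2.12}$$

with a sign that does not depend on $j$.

Let $\mathcal J$ be the set of integer vectors $(j_1,\dots,j_k)$ with all $j_i\ge2$ and $\sum j_i\le L$. It has $\binom{L-k}k$ elements. Take

$$R=\prod_iR_i,\qquad f(x)=\sum_{\mathcal J}\prod_i\psi_{ij_i}(x_i).$$

By (2.10), the covariance of $f$ is $K_\Lambda$, where $\Lambda$ consists of the products $\prod w_i(x_i)$ with $w_i\in\Lambda_{j_i}$ and $(j_1,\dots,j_k)\in\mathcal J$. The size bounds are immediate, and (2.12) gives (2.9). □

PROOF OF THEOREM 2.1. Suppose first that $V$ is bounded, $EV^2=1$ and $I_N=Q$. Fix $\eta$ and $L$, and let $b$ be the largest power of two with $b^{L+1}\le N^{1/2}$. Take $(f,R)$ from Lemma 2.3. Then $d$ and $\sup|f|$ are $o(N^{1/2})$.

Let $\varepsilon$ be a fair sign, with $\varepsilon$, $V$ and $(f,R)$ independent. For large $N$, Lemma 2.2 applies with $H=1$, $n=N$ and $f_0=\varepsilon Vf$. Chebyshev's inequality gives

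$$S_N^{(s)}(Q)\ge\{(1-3\eta)N\}^{1/2}V\Big|\int_Rf\Big|-O_P(N^{1/2}).$$

Since $\log b\sim(\log N)/(2L+2)$, relation (2.9) yields

$$T_N\ge\gamma V-o_P(1),\qquad\gamma=(1-3\eta)^{1/2}\,\frac{k!}{(L+1)^k}\binom{L-k}k.\tag{2.13}$$

By the choice of $\eta$ and $L$, the number $\gamma$ can be made arbitrarily close to one.

For general $I_N$, mark each index independently with probability $|I_N|$. Given the marks, with $n$ indices marked, use for the marked points the sample of size $n$ just constructed, rescaled to $I_N$. If $n$ is too small for the construction, use independent uniform points of $I_N$ instead. Let the other points be independent and uniform on $Q\setminus I_N$.

Given the marks, any three points are independent, and the law of each depends only on its own mark. So the sample is three-wise independent and uniform. Centering the counts with $m$ in place of $n$ changes the supremum by at most $|n-m|=O_P(m^{1/2})$. Hence (2.13) holds again.

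As $T_N\ge0$ and $V$ is bounded, (2.13) implies $\liminf E(T_NV)\ge\gamma$. Together with Theorem 1.1, this gives

$$\limsup_{N\to\infty}E(T_N-V)^2\le2(1-\gamma).\tag{2.14}$$

Finally, every law on $[0,\infty)$ with second moment at most one is a weak limit of laws with bounded support and second moment one. Indeed, truncate it at $A>1$, mix in a point mass at $A$ with a suitable weight not exceeding $A^{-2}$, and let $A\to\infty$. A diagonal choice of $A$, $\eta$ and $L$ in (2.14) completes the proof. □

**COROLLARY 2.1.** *For pairwise independent samples with continuous df's, the possible limit laws of $T_N$ as $m\to\infty$ are exactly the laws on $[0,\infty)$ with second moment at most one. Let $p_N\in(0,1]$ and $Np_N\to\infty$, and take suprema over all such samples and all intervals with $\bar F_N\{I\}=p_N$. Then*

$$\sup ET_N\to1,\qquad\sup P(T_N\ge t)\to\min(1,t^{-2})\quad\text{for }t>0.\tag{2.15}$$

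*The same statements hold within the class of three-wise independent uniform samples.*

PROOF. The restriction on limit laws and the upper bounds follow from Theorem 1.1. For the lower bounds use Theorem 2.1. Take $V=1$ for the mean and for $t<1$. For $t\ge1$, let $V$ equal $t'>t$ with probability $t'^{-2}$ and zero otherwise, and let $t'\downarrow t$. □

REMARK 2.1. Van Zuijlen's Theorems 1.2, 1.3 and 2.1 thus fail under three-wise independence. For a fixed exceptional probability $\epsilon\in(0,1)$ and $m\to\infty$, the best replacement for the factor $M(\log(N+1))^{1/2}$ in his Theorem 2.1 is

$$(1+o(1))\,\frac{\{\log(N\bar F_N\{I\})\}^k}{\epsilon^{1/2}\,k!\,(\pi\sqrt2)^k}.$$

## 3. The weighted statistic and the almost sure rate

For $k=1$ and $0<\delta\le\frac12$, let $q_\delta(t)=\{t(1-t)\}^{1/2-\delta}$ and $B_\delta=\int_0^1q_\delta^{-2}=\Gamma(2\delta)^2/\Gamma(4\delta)$. With $0/0=0$ and $N\ge2$, define

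$$W_N=\frac{2\pi}{B_\delta^{1/2}\log N}\,\sup_x\frac{N^{1/2}|\mathbb F_N(x)-\bar F_N(x)|}{q_\delta(\bar F_N(x))}.$$

For independent samples the supremum is $O_P(1)$, by van Zuijlen's Corollary 1.1.

**THEOREM 3.1.** *Let $k=1$ and fix $\delta$. Uniformly over pairwise independent samples with continuous df's, $EW_N^2\le1+o(1)$. Every $V\ge0$ with $EV^2\le1$ is the limit in distribution of $W_N$ for suitable three-wise independent uniform samples.*

PROOF. Replacing $X_n$ by $\bar F_N(X_n)$, we may assume that $\bar F_N$ is uniform. Fix $c>1$. Define $t_l$, $l\in\mathbb Z$, by $t_l/(1-t_l)=c^l$, and let $J_l=(t_l,t_{l+1}]$. On $[t_l,t_{l+1}]$ the weight varies by a factor of at most $c$. So the supremum in $W_N$ is at most

$$c\sup_l\frac{N^{1/2}|\mathbb F_N(t_l)-t_l|}{q_\delta(t_l)}+c\sup_l\frac{N^{-1/2}S_N^{(1)}(J_l)}{q_\delta(t_l)}.$$

The first supremum has second moment at most $\sum_l\{t_l(1-t_l)\}^{2\delta}<\infty$. By Theorem 1.1 and the inequality $\ell\le\log(N+3)$, the second has second moment at most

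$$(1+o(1))\Big(\frac{\log N}{2\pi}\Big)^2\sum_l\frac{|J_l|}{q_\delta(t_l)^2}\le(1+o(1))\Big(\frac{\log N}{2\pi}\Big)^2c^2B_\delta.$$

Let $N\to\infty$ and then $c\downarrow1$ to obtain the first assertion.

For the second, repeat the proof of Theorem 2.1 with $s=k=1$ and $I_N=Q$, making two changes. Give $\theta_1$ the density $(B_\delta q_\delta^2)^{-1}$, and take $f_0=\varepsilon VB_\delta^{1/2}q_\delta(\theta_1)f$. The covariance of $f_0$ is unchanged, and still $\sup|f_0|=o(N^{1/2})$. Relation (2.9) persists by absolute continuity. Evaluating the weighted process at $x=\theta_1$ gives $W_N\ge\gamma V-o_P(1)$. The argument then concludes as from (2.14), with the first assertion in place of Theorem 1.1. □

We turn to a single infinite sequence. Here it matters that Theorem 1.1 allows different df's, because time can then be treated as an extra coordinate.

**THEOREM 3.2.** *Let $\varphi$ be positive and nondecreasing, and put $a_N=N^{-1/2}(\log N)^{k+1}\varphi(N)$.*

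*(i) If $\sum1/(N\varphi(N)^2)<\infty$, then $D_N/a_N\to0$ almost surely for every pairwise independent sequence with continuous df's.*

*(ii) If the series diverges, there is a three-wise independent uniform sequence with $\limsup D_N/a_N=\infty$ almost surely.*

PROOF. The series converges if and only if $\sum_j\varphi(2^j)^{-2}$ does.

(i) Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the sequence. Theorem 1.1, applied in dimension $k+1$ to the vectors $(n-U_n,X_n)$, gives

$$E\max_{n\le N}(nD_n)^2=O\big(N(\log N)^{2k+2}\big).$$

Hence $E\max_{2^j\le n\le2^{j+1}}(D_n/a_n)^2=O(\varphi(2^j)^{-2})$. These expectations are summable, so the maxima tend to zero almost surely.

(ii) We first prove a finite statement. There is $c=c(k)>0$ such that, for all large $N=2^j$ and all $1\le t\le j$, some three-wise independent uniform sample of size $N$ satisfies

$$P\Big(\max_{n\le N}nD_n\ge c\,tN^{1/2}(\log N)^{k+1}\Big)\ge\frac1{2t^2}.\tag{3.1}$$

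Let $b$ be the largest power of two with $b^{k+1}\le N^{1/4}$. Let $y_0,\dots,y_k$ be independent uniform digits in base $b$. Independently, let $\varepsilon$ equal each of $\pm1$ with probability $1/(2t^2)$, and zero otherwise. For $0\le\tau<b$ put

$$f_\tau(x)=\varepsilon\,t\,b^{-1/2}\{1+u(\tau,y_0)\}\prod_{i=1}^ku(x_i^{(1)},y_i).$$

By (2.7), these functions have the covariance required in (2.4), with $d=(b-1)^k$. Also $\int f_\tau=0$ and $|f_\tau|\le tb^{k+1/2}$. So for large $N$, Lemma 2.2 applies with $H=b$, $n=N/b$ and $\eta=\frac15$.

List the groups in the order of $\tau$. Count the points of the first $y_0$ groups that lie in $\prod_{i=1}^k(-\infty,y_i/b]$, and center this count as in $D_n$. By (2.5), the centered count has conditional mean

$$\varepsilon\,t\,(2N/5)^{1/2}\{y_0/b+g(y_0)\}\prod_{i=1}^kg(y_i),$$

and its conditional variance is at most $N$. Condition on $\varepsilon\ne0$. Then (2.8), Chebyshev's inequality and $\log b\sim(\log N)/(4k+4)$ give (3.1).

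Now put $\alpha_j=\min\{1,\varphi(2^{j+1})^{-2}\}$ and $t_j^2=(1+\alpha_1+\dots+\alpha_j)/\alpha_j$. Then $t_j\ge1$ and $t_j/\varphi(2^{j+1})\to\infty$. By the Abel–Dini theorem, $\sum t_j^{-2}=\infty$. The terms with $t_j>j$ have a finite sum.

For each large $j$ with $t_j\le j$, let $(X_n)_{2^j<n\le2^{j+1}}$ be a sample satisfying (3.1) with $t=t_j$. Take these samples independent, and fill the remaining places with independent uniform vectors. The resulting sequence is three-wise independent.

By the second Borel–Cantelli lemma, the event in (3.1) occurs almost surely for infinitely many of the samples. A centered count within the $j$th sample is a difference of two centered counts of the whole sequence. So, for each such $j$, some $n\in[2^j,2^{j+1}]$ has

$$nD_n\ge\tfrac12c\,t_j2^{j/2}(j\log2)^{k+1}.$$

For this $n$, the ratio $D_n/a_n$ is at least a positive constant times $t_j/\varphi(2^{j+1})$. □

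REMARK 3.1. In particular, $N^{1/2}D_N=o((\log N)^{k+3/2+\epsilon})$ almost surely for every $\epsilon>0$. With $\epsilon=0$, even the corresponding $O$-estimate can fail.

## 4. Arbitrary underlying df's

**THEOREM 4.1.** *Theorem 1.1, Corollary 2.1, Theorem 3.1 and Theorem 3.2 hold without the assumption that the df's are continuous.*

PROOF. Only the upper bounds are in question. We spread out the atoms as in Section 3 of van Zuijlen (1978). Let $p_i(x)$ be the jump at $x$ of the $i$th marginal of $\bar F_N$, and put

$$H_i(x)=x+\sum_{y\le x}p_i(y),\qquad A_i(x)=[H_i(x)-p_i(x),H_i(x)].$$

If $x<x'$, then $A_i(x)$ lies strictly to the left of $A_i(x')$.

Let $U_1,\dots,U_N$ be independent uniform variables on $(0,1)$, independent of the sample. Let $Y_n$ have coordinates $Y_{in}=H_i(X_{in})-U_np_i(X_{in})$. The $Y_n$ are pairwise independent and have atomless marginals.

For an interval $J$ on the line, let $\tilde J$ be the smallest interval containing all $A_i(x)$ with $x\in J$. Then $X_{in}\in J$ if and only if $Y_{in}\in\tilde J$, and $\tilde J$ is unbounded below if $J$ is. Apply this correspondence to each factor of $I$ and of $R$ in (0.1). It shows that passing from the $X_n$ to the $Y_n$ preserves $m$ and cannot decrease $T_N$ or $W_N$.

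This extends the upper bounds in Theorems 1.1 and 3.1. Those in Corollary 2.1 and Theorem 3.2 used continuity only through Theorem 1.1. □
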